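\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The smooth variational principle for coercive functions and $G_\delta$-embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the separable Banach spaces on which every coercive, lower semicontinuous, bounded below function attains its minimum after a Fr\'echet differentiable perturbation. They are exactly the spaces that admit a linear $G_\delta$-embedding into a Banach space with separable dual. In these spaces the perturbation can be chosen convex, Lipschitz, $C^1$ and arbitrarily small, and a generic perturbation of this kind produces a strong minimum. The class contains the separable spaces covered by Stegall's principle and those covered by the principles of Borwein--Preiss and Deville--Godefroy--Zizler. It also contains $\ell_1(c_0)$, but neither $c_0(\ell_1)$ nor $L_1$.
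\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and let $f:X\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. We call such a function \emph{coercive} if, in addition, $f(x)\to+\infty$ as $\|x\|\to\infty$. In infinite dimension even a coercive function need not have a minimum point. Variational principles restore one by adding a function $g$ taken from a prescribed class, and each class raises the question of the spaces in which this can be done.

Ekeland \cite{E} showed that a small multiple of a translated norm works in every space. Borwein and Preiss \cite{BP} obtained a convex differentiable $g$ in spaces with a smooth norm. Deville, Godefroy and Zizler \cite{DGZ1} obtained a differentiable $g$ in spaces with a Lipschitz smooth bump function, which is a weaker hypothesis by the examples of Haydon \cite{H1,H2}. If $f$ is not assumed coercive, a smooth bump is also necessary; see Fabian, H\'ajek and Vanderwerff \cite{FHV}. Thus, for separable $X$, the Fr\'echet smooth principle holds for all $f$ exactly when $X^*$ is separable.

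For coercive functions there is a second source of smooth perturbations. By the work of Bourgain \cite{B} and Stegall \cite{S1}, small linear perturbations produce strong minima on closed bounded sets exactly when $X$ has the Radon--Nikod\'ym property. Deville and Maaden \cite{DM} gave a version with bounded differentiable perturbations. Ghoussoub and Maurey \cite{GM1,GM2} related the Radon--Nikod\'ym property, the point of continuity property and perturbed minimization to embeddings into Hilbert space; see also the survey \cite{DG}. These results apply to $\ell_1$, which has no smooth bump, whereas the Radon--Nikod\'ym and point of continuity properties both fail in $c_0$.

Maaden and Stouti \cite{MS} proposed a common framework for the principles of Ekeland, Borwein--Preiss and Deville--Godefroy--Zizler, based on $(\varphi_1,\varphi_2)$-convex perturbations. To include spaces with a bump function they relax convexity to
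\[
g(\lambda x+(1-\lambda)y)\le C\big(\lambda g(x)+(1-\lambda)g(y)\big),\qquad g\ge0,\quad C\ge1 .
\]
Their perturbations tend to infinity, so a differentiable one already yields a bump, and Stegall's principle stays outside the framework. This leaves two questions. Which property of $X$, shared by $\ell_1$ and $c_0$, is responsible for the smooth principle for coercive functions? And does one gain any spaces by relaxing the convexity of the perturbation, or by giving it up?

We answer both questions for separable spaces (Theorem \ref{main}). Following Bourgain and Rosenthal \cite{BR}, an injective bounded linear operator is called a \emph{$G_\delta$-embedding} if it maps closed bounded sets onto $G_\delta$ sets. We prove that the smooth principle holds for coercive functions on $X$ if and only if $X$ admits a $G_\delta$-embedding into a space with separable dual. Moreover, whenever arbitrary Fr\'echet differentiable perturbations suffice, small convex Lipschitz $C^1$ perturbations suffice as well.

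The sufficiency of the embedding is in the spirit of \cite{GM2,DG}. The main point is its necessity, since a linear operator has to be extracted from differentiable functions that are not convex, have no bounded level set, and may have unbounded and discontinuous derivatives. This is done in Theorem \ref{lin}. It extends to such functions the classical fact that a separable space with a differentiable bump has a separable dual \cite{LW,DGZ2}.

\section{Auxiliary results}

Unless stated otherwise, $X$ is a separable real Banach space with closed unit ball $B_X$. Operators are linear and bounded, and $\N=\{0,1,2,\dots\}$. \emph{Differentiable} means Fr\'echet differentiable at every point, with no further assumption on the derivative. A function attains its \emph{strong minimum} at $x$ if $x$ is a minimum point and every minimizing sequence converges to $x$.

\begin{dfn}
(a) A family $\mathcal V$ of open subsets of $X$ is \emph{fragmenting} if, for every nonempty bounded $A\subset X$ and every $\delta>0$, there is $V\in\mathcal V$ with $A\cap V\ne\emptyset$ and $\diam(A\cap V)\le\delta$.

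(b) A \emph{smooth set} is a set $\{g<0\}$, where $g:X\to\R$ is differentiable.

(c) An \emph{Asplund seminorm} is a continuous seminorm $p$ on $X$ such that $K_p=\{x^*\in X^*:x^*\le p\}$ is norm separable. We denote by $\tau$ the topology generated by all Asplund seminorms.
\end{dfn}

Part (a) is the fragmentability of Jayne and Rogers \cite{JR}, restricted to bounded sets. Since $K_{p+p'}=K_p+K_{p'}$ and $K_{p\circ T}=T^*K_p$, Asplund seminorms are stable under sums and under composition with operators. In particular, the sets $\{x:p(x-x_0)<r\}$ form a base of $\tau$. The topology $\tau$ lies between the weak topology and the norm topology.

Our perturbations will be taken from the cone
\[
\Gamma=\{g:X\to[0,\infty)\ :\ g\text{ is convex, Lipschitz and }C^1\}.
\]
It is complete for the metric induced by $\|g\|_\Gamma=|g(0)|+\sup_{x}\|g'(x)\|$.

The first four lemmas are standard. We include their short proofs.

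\begin{lem}\label{exh}
Let $\mathcal V$ be fragmenting, let $A$ be bounded and let $\delta>0$. There are a countable ordinal $\xi$ and sets $V_\alpha\in\mathcal V$, $\alpha<\xi$, covering $A$, such that each set $(A\cap V_\alpha)\setminus\bigcup_{\beta<\alpha}V_\beta$ has diameter at most $\delta$. Moreover, $\mathcal V$ has a countable fragmenting subfamily.
\end{lem}

\begin{proof}
As long as $A\setminus\bigcup_{\beta<\alpha}V_\beta$ is nonempty, apply the definition to this set to get $V_\alpha$. The unions form a strictly increasing family of open sets in a second countable space, so the process stops at a countable ordinal. Do this for $A=kB_X$ and $\delta=1/k$, $k\ge1$, and collect all the sets obtained. If $\emptyset\neq A'\subset kB_X$, the first $V_\alpha$ of the $k$-th family that meets $A'$ satisfies $\diam(A'\cap V_\alpha)\le1/k$.
\end{proof}

For operators, the next lemma goes back to \cite{BR,GM1}.

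\begin{lem}\label{gd}
Let $\Phi$ be a continuous injection of $X$ into a separable Banach space $Y$. Then $\Phi$ maps closed bounded sets onto $G_\delta$ sets if and only if the family $\{\Phi^{-1}(O):O\subset Y\text{ open}\}$ is fragmenting.
\end{lem}

\begin{proof}
Assume the first property and let $A$ be nonempty and bounded. The space $\Phi(\overline A)$ is Polish. Under $\Phi^{-1}:\Phi(\overline A)\to\overline A$, preimages of closed sets are $G_\delta$. By Baire's theorem \cite[24.14]{K}, this map has a point of continuity. Hence some $\Phi^{-1}(O)$ meets $\overline A$ in a nonempty set of diameter at most $\delta$. Being open, it also meets $A$.

Conversely, let $A$ be closed and bounded. The set $\Phi(A)$ is Borel \cite[15.1]{K}. If it is not $G_\delta$, Hurewicz's theorem \cite[21.18]{K} gives a relatively closed subset $Q=\{y_1,y_2,\dots\}$ of $\Phi(A)$ homeomorphic to the rationals. By fragmentability we can choose nonempty relatively open subsets $Q_1\supset Q_2\supset\cdots$ of $Q$ with $y_n\notin\overline{Q_n}$ and $\diam\Phi^{-1}(Q_n)\le1/n$. The closures of the sets $\Phi^{-1}(Q_n)$ have a common point $x\in A$. Then $\Phi(x)$ belongs to $Q$ and to every $\overline{Q_n}$, which is impossible.
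\end{proof}

The following is the factorization method of \cite{DFJP}, in the form used in \cite{S2}.

\begin{lem}\label{fact}
Given countably many Asplund seminorms, there is an operator $T$ from $X$ into a Banach space with separable dual such that each of them is dominated by a multiple of $\|T\cdot\|$.
\end{lem}

\begin{proof}
By taking an $\ell_2$-sum of suitably scaled operators, it is enough to treat one seminorm $p$. For $n\ge1$ put $p_n=2^np+2^{-n}\|\cdot\|$, and let $|x|$ be the infimum of $(\sum_n p_n(x_n)^2)^{1/2}$ over all finite decompositions $x=\sum_n x_n$. Then $p\le|\cdot|\le p_1$. Let $Y$ be the completion of $X/\ker|\cdot|$ and let $T$ be the canonical map.

The dual $Y^*$ consists of the $x^*\in X^*$ for which the norm $(\sum_np_n^*(x^*)^2)^{1/2}$ is finite. The unit ball of the dual norm $p_n^*$ is $2^nK_p+2^{-n}B_{X^*}$, so every such $x^*$ lies in the closed span $Z$ of $K_p$. Thus $Y^*$ embeds isometrically in the $\ell_2$-sum of the separable spaces $(Z,p_n^*)$.
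\end{proof}

\begin{lem}\label{range}
If $g:X\to\R$ is differentiable, then $g'(X)$ is norm separable.
\end{lem}

\begin{proof}
Fix $\eps>0$. Let $A_k$ be the set of $x$ such that $|g(x+h)-g(x)-g'(x)h|\le\eps\|h\|$ for $\|h\|\le2/k$. These sets cover $X$. Let $x,y\in A_k$, $\|x-y\|\le1/k$ and $\|h\|=1/k$. Then $g(y+h)-g(y)$ differs from $g'(x)h$ by at most $3\eps/k$, and from $g'(y)h$ by at most $\eps/k$. Hence $\|g'(x)-g'(y)\|\le4\eps$. As each $A_k$ is separable, countably many balls of radius $4\eps$ cover $g'(X)$.
\end{proof}

We now show how an embedding produces small convex perturbations.

\begin{lem}\label{pert}
Let $T:X\to Y$ be a $G_\delta$-embedding with $Y^*$ separable. Let $f$ be coercive and let $0<\delta\le1$. There are $h\in\Gamma$, with $\|h\|_\Gamma$ as small as we wish, and $c\in\R$, such that $\{f+h<c\}$ is nonempty and has diameter at most $4\delta$.
\end{lem}

\begin{proof}
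We may assume that $\inf f=0$. Let $0<\eps\le1$ and put
\[
A=\{y-e\ :\ y,e\in X,\ f(y)+\eps\|e\|<\eps\delta\}.
\]
This set is nonempty and contained in $\{f<1\}+B_X$, hence in a ball $RB_X$ independent of $\eps$. By Lemma \ref{gd} there are $x_0\in A$ and $r>0$ such that $\|x-x_0\|\le\delta$ whenever $x\in A$ and $\|T(x-x_0)\|<r$. Define a continuous seminorm on $Y$ by
\[
\nu(w)=\inf\{\|e\|+(\delta/r)\|w-Te\|\ :\ e\in X\}.
\]
Then $\nu(Tx)\le\|x\|$. Consider $W=\{y:f(y)+\eps\nu(T(y-x_0))<\eps\delta\}$. Writing $x_0=y_0-e_0$ as in the definition of $A$, we see that $y_0\in W$. If $y\in W$, there is $e$ with
\[
f(y)+\eps\|e\|+(\eps\delta/r)\|T(y-e-x_0)\|<\eps\delta .
\]
Then $y-e\in A$, $\|e\|<\delta$ and $\|T(y-e-x_0)\|<r$. Hence $\|y-x_0\|\le2\delta$, and $\diam W\le4\delta$.

Since $Y^*$ is separable, Fr\'echet smooth norms are dense among the equivalent norms on $Y$ \cite[Sections II.3--II.4]{DGZ2}. So for each $\sigma>0$ there is such a norm with $\nu\le|\cdot|\le\nu+\sigma\|\cdot\|$. Put
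\[
h(x)=\eps\big(\sigma^2+|T(x-x_0)|^2\big)^{1/2}.
\]
Then $h\in\Gamma$ and $\{f+h<\eps\delta\}\subset W$. For small $\sigma$ this set contains $y_0$, and $\|h\|_\Gamma\le(2R+3)\eps$.
\end{proof}

The next result is the passage from differentiable functions to seminorms.

\begin{theorem}\label{lin}
Assume that the smooth subsets of $X$ form a fragmenting family. Let $V$ be a smooth set, let $y\in V$ and let $R,\eta>0$. Then there is an Asplund seminorm $p\le\|\cdot\|$ such that
\[
\dist(x,V)\le p(x-y)+\eta\qquad\text{whenever }\|x-y\|\le R .
\]
\end{theorem}

The idea is to write a vector as a sum of pieces attached to intervals of integers, and to add the pieces from left to right. When a controlling differentiable function would increase too much, we make a cut and discard the pieces whose intervals contain it. The remaining sum stays in $V$. Differentiability at a limit point shows that the cuts which matter form compact families of finite sets. These families yield the seminorm.

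\begin{proof}
By translation we may assume that $y=0$, and we may take $\eta\le1$. Put $\eps=\eta/10$, $\rho=2R+2$ and $R_q=2\rho+3\cdot2^q$.

\medskip\noindent\emph{Ranks.}
For each $q\ge1$ apply Lemma \ref{exh} to $R_qB_X$ and $2^{-q}$. We get smooth sets $\{g_{q,\alpha}<0\}$, $\alpha<\xi_q$. For $q=0$ put $\xi_0=1$ and write $V=\{g_{0,0}<0\}$. For every $q\in\N$ let $g_{q,\xi_q}\equiv-1$ and
\[
r_q(x)=\min\{\alpha\le\xi_q:g_{q,\alpha}(x)<0\},\qquad x\in X .
\]
Thus $V=\{r_0=0\}$, and for $q\ge1$,
\begin{equation}\label{rank}
x,x'\in R_qB_X\ \text{ and }\ r_q(x)=r_q(x')\quad\Longrightarrow\quad\|x-x'\|\le2^{-q}.
\end{equation}

By Lemma \ref{range} there is a closed separable $1$-norming subspace $Z\subset X^*$ containing the ranges of all the derivatives $g_{q,\alpha}'$. Choose increasing sequences of finite-dimensional subspaces $X_n\subset X$ and $Z_n\subset Z$, $n\in\N$, with dense unions in $X$ and $Z$, such that
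\[
\|x\|\le2\sup\{z(x):z\in Z_n,\ \|z\|\le1\}\qquad(x\in X_n).
\]

\medskip\noindent\emph{Decompositions.}
An \emph{index} is a triple of integers $t=(j,a,b)$ with $1\le j\le a\le b$. We call $j$ its \emph{level}. We say that $t$ \emph{meets} $E\subset\N$ if $[a,b]\cap E\ne\emptyset$, and that $t$ \emph{lies in} $(n,n')$ if $n<a$ and $b<n'$. Only finitely many indices lie in a bounded interval. Put
\[
H_t=\{x\in X_b:z(x)=0\text{ for all }z\in Z_a\}.
\]
Let $\mathcal U$ be the vector space of finitely supported families $u=(u_t)$ with $u_t\in H_t$, and write $\Sigma u=\sum_tu_t$. For $u\in\mathcal U$, $0\le n\le n'\le\infty$ and $E\subset\N$, put
\begin{gather*}
s(n,n')=\sum_{t\text{ lies in }(n,n')}u_t,\qquad
\pi(n,n')=\sum_{t=(j,a,b)\text{ lies in }(n,n')}\frac{\|u_t\|}{j},\\
S(n)=s(0,n),\qquad \mu(E)=\sum_{t\text{ meets }E}\|u_t\| .
\end{gather*}
Let $\mu_j(E)$ be the part of the last sum that comes from indices of level $j$. We have $S(n)\in X_n$, and $Z_n$ annihilates $s(n,\infty)$. Therefore
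\begin{equation}\label{partial}
\|S(n)\|\le2\big(\|\Sigma u\|+\mu(\{n\})\big).
\end{equation}

Choose $\eps_t>0$ with $\sum_t\eps_t\le\eps$. For $t=(j,a,b)$ choose a finite $\eps_t$-net $L_t$ of the ball of radius $j$ in $H_t$, with $0\in L_t$. Let
\[
\Omega=\{u\in\mathcal U\ :\ u_t\in L_t\text{ for all }t,\ \ \|\Sigma u\|\le\rho,\ \ \pi(0,\infty)\le1\}.
\]

\medskip\noindent\emph{Cuts.}
Fix $u\in\Omega$. Let $N\ge1$ be the least integer such that every $t$ with $u_t\ne0$ lies in $(0,N)$. For each $q\in\N$ we construct integers $0=n_0<n_1<\cdots$, ending at $N$, together with points $x_i$ and functions $h_i$. We call this the $q$-th construction.

Start with $x_0=0$. Suppose that $n_i$ and $x_0,\dots,x_i$ are known. Let $\alpha=r_q(x_i)$, let $k\le i$ be the least integer with $r_q(x_k)=\alpha$, and put
\[
h_i=\frac{2\,g_{q,\alpha}}{|g_{q,\alpha}(x_k)|},\qquad\text{so that }h_i(x_k)=-2 .
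\]
If $n_i<N$, let $n_{i+1}$ be the \emph{largest} integer $n\in(n_i,N]$ satisfying
\begin{gather}
h_i\big(x_i+s(n_i,n)\big)\le h_i(x_i)+\pi(n_i,n),\label{A1}\\
\|s(n_i,n')\|\le2^{-q}\quad\text{for all }n'\in[n_i,n].\label{A2}
\end{gather}
It exists, since no index lies in $(n_i,n_i+1)$ and so $n=n_i+1$ satisfies both conditions. Put $x_{i+1}=x_i+s(n_i,n_{i+1})$. Let $E_q$ be the set of all the $n_i$. For $n_i\le n\le n_{i+1}$ we have
\begin{equation}\label{ident}
S(n)=x_i+s(n_i,n)+\sum\{u_t:t\text{ lies in }(0,n)\text{ and meets }E_q\}.
\end{equation}

\medskip\noindent\textbf{Claim 1.} \emph{The sequence $r_q(x_i)$ is nonincreasing, and $\dist(\Sigma u,V)\le\mu(E_0)$.}

Suppose that $r_q(x_0)\ge\dots\ge r_q(x_i)$, and let $\alpha,k$ be as above. Then $h_k=\dots=h_i$. Summing \eqref{A1} gives $h_i(x_{i+1})\le-2+\pi(0,\infty)<0$, so $r_q(x_{i+1})\le\alpha$. For $q=0$ it follows that every $x_i$ belongs to $V$. By \eqref{ident}, the last of these points is within $\mu(E_0)$ of $S(N)=\Sigma u$. This proves Claim 1.

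\medskip
Let $\theta$ be the largest integer in $[0,N]$ such that
\begin{equation}\label{stop}
\mu\big(E_q\cap[0,\theta)\big)\le2^q\qquad\text{for all }q\in\N,
\end{equation}
and put $D_q=E_q\cap[0,\theta]$. By \eqref{partial}, \eqref{ident} and \eqref{stop}, the points of the $q$-th construction satisfy
\begin{equation}\label{bound}
\|x_i\|\le R_q\qquad\text{whenever }n_i<\theta .
\end{equation}

Fix $q\in\N$ and $j\ge1$. Let $m(n,n')$ be the sum of $\|u_t\|$ over the indices that lie in $(n,n')$ and meet $E_q$. Let $m_j(n,n')$ be the part of this sum that comes from level $j$. Call a pair $n<n'$ \emph{light} if $m_j(n,n')\le2^{-j-1}m(n,n')$. Consecutive points of $D_q$ form a light pair, since both sides vanish. So we may choose $D_{q,j}\subset D_q$ of least cardinality among the subsets that contain $0$ and $\max D_q$ and whose consecutive points form light pairs. By minimality,
\begin{equation}\label{heavy}
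m_j(n,n')>2^{-j-1}m(n,n')\quad\text{for nonconsecutive points }n<n'\text{ of }D_{q,j}.
\end{equation}

\medskip\noindent\textbf{Claim 2.} \emph{For every $q$ we have $\mu(D_q)\le2\sum_{j\ge1}\mu_j(D_{q,j})$.}

An index that meets $D_q$ but not $D_{q,j}$ lies between two consecutive points of $D_{q,j}$. Summing the inequalities for these light pairs gives
\[
\mu_j(D_q)\le\mu_j(D_{q,j})+2^{-j-1}\mu(D_q).
\]
Summing over $j$ proves Claim 2.

\medskip
We now let $u$ vary. Let $\mathcal F_{q,j}$ be the closure of $\{D_{q,j}(u):u\in\Omega\}$ in the compact space $\{0,1\}^{\N}$ of subsets of $\N$.

\medskip\noindent\textbf{Claim 3.} \emph{Every member of $\mathcal F_{q,j}$ is finite.}

Suppose that $u^\nu\in\Omega$ and that $D_{q,j}(u^\nu)$ converges to an infinite set $D$. Then $N(u^\nu)\ge\theta(u^\nu)\to\infty$. The sets $L_t$ are finite. After passing to a subsequence we may therefore assume that each $u_t^\nu$ is eventually equal to some $u_t$, and that $E_{q'}(u^\nu)$ converges to a set $E_{q'}$ for every $q'\in\N$.

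For fixed $q'$ and $n$, the following data of the $q'$-th construction are then independent of $\nu$ for large $\nu$: the cuts $n_i\le n$, the corresponding $x_i$ and $h_i$, and the values of $s,\pi,m,m_j$ at pairs in $[0,n]$. We keep the same letters for these eventual values. They are given by the same formulas in terms of the family $(u_t)$, which need not be finitely supported, and the set $E_{q'}$. By \eqref{stop},
\begin{equation}\label{summable}
\sum_{t\text{ meets }E_{q'}}\|u_t\|\le2^{q'}\qquad(q'\in\N).
\end{equation}

We first show that $S(n)$ converges in norm. Fix $q'\ge1$ and consider \eqref{ident} for the $q'$-th construction. If $E_{q'}$ has a last element $n_i$, then the next cut for $u^\nu$ tends to infinity, so \eqref{A2} and \eqref{ident} hold for all $n\ge n_i$. If $E_{q'}$ is infinite, then the ordinals $r_{q'}(x_i)$ are eventually constant by Claim 1. By \eqref{bound} and \eqref{rank}, the points $x_i$ then eventually stay in a set of diameter at most $2^{-q'}$. In both cases the second term in \eqref{ident} has norm at most $2^{-q'}$, and the third term converges by \eqref{summable}. Hence
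\[
\limsup_{n,n'\to\infty}\|S(n)-S(n')\|\le3\cdot2^{-q'} .
\]
Since $q'$ is arbitrary, $S(n)$ converges.

From now on consider the $q$-th construction. The set $E_q=\{n_0<n_1<\cdots\}$ contains $D$, so it is infinite. By \eqref{ident} and \eqref{summable}, the points $x_i$ converge to some $x_\infty$. By Claim 1, $h_i$ is eventually equal to a fixed function $h$. For $n\ge n_k$ we have
\[
s(n_k,n)=S(n)-S(n_k)-\sum\{u_t:t\text{ lies in }(0,n)\text{ and meets }\{n_k\}\}.
\]
The norm of the last sum is bounded by a tail of the series \eqref{summable}. So $\sup_{n\ge n_k}\|s(n_k,n)\|\to0$ as $k\to\infty$. Take $k$ so large that this supremum is at most $2^{-q}$ and that $h_i=h$ for all $i\ge k$.

Let $l\ge k+2$. At stage $k$ the integer $n_l$ satisfies \eqref{A2}, and it is larger than $n_{k+1}$. By the maximality of $n_{k+1}$, applied to $u^\nu$ for large $\nu$, it violates \eqref{A1}. That is,
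\[
h(x_l+e_{k,l})>h(x_k)+\pi(n_k,n_l),
\]
where $e_{k,l}$ is the sum of the $u_t$ over the indices that lie in $(n_k,n_l)$ and meet $E_q$. On the other hand, \eqref{A1} at the stages $k,\dots,l-1$ gives
\[
h(x_l)\le h(x_k)+\sum_{i=k}^{l-1}\pi(n_i,n_{i+1})\le h(x_k)+\pi(n_k,n_l)-\frac{m_j(n_k,n_l)}{j}.
\]
If $n_k$ and $n_l$ are nonconsecutive points of $D$, these inequalities and \eqref{heavy} yield
\[
h(x_l+e_{k,l})-h(x_l)>c\,m(n_k,n_l)>0,\qquad\text{where } c=2^{-j-1}/j .
\]
Let $n_l\to\infty$ in $D$. By \eqref{summable}, $e_{k,l}$ converges to some $e_k$, and $m(n_k,n_l)$ increases to a finite number $M_k$. By continuity of $h$,
\[
h(x_\infty+e_k)-h(x_\infty)\ge cM_k>0\qquad\text{for all large }k\text{ with }n_k\in D .
\]
However, $\|e_k\|\le M_k$, $M_k\to0$ by \eqref{summable}, and $Z_{n_k}$ annihilates $e_k$. Since $h$ is differentiable at $x_\infty$ and $h'(x_\infty)\in Z$, we get
\[
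h(x_\infty+e_k)-h(x_\infty)\le\dist\big(h'(x_\infty),Z_{n_k}\big)M_k+o(M_k)=o(M_k).
\]
This contradiction proves Claim 3.

\medskip\noindent\emph{The seminorm.}
For $u\in\mathcal U$ put
\[
P(u)=\pi(0,\infty)+\sum_{q\ge0}2^{-q}\sum_{j\ge1}\ \sup_{F\in\mathcal F_{q,j}}\mu_j(F).
\]
This is a seminorm on $\mathcal U$, and $P(u)\le3\sum_t\|u_t\|$. Let $u\in\Omega$ and $P(u)\le1/2$. By Claim 2, $\mu(D_q)\le2^{q+1}P(u)\le2^q$ for all $q$. Since $D_q=E_q\cap[0,\theta+1)$, the maximality of $\theta$ forces $\theta=N$. Hence $D_0=E_0$, and Claim 1 gives
\begin{equation}\label{est}
\dist(\Sigma u,V)\le2P(u)\qquad(u\in\Omega,\ P(u)\le1/2).
\end{equation}
Put $M=(R+1)/\eps$ and
\[
p(x)=\inf\{\|x-\Sigma u\|+MP(u):u\in\mathcal U\}.
\]
Then $p$ is a seminorm on $X$ and $p\le\|\cdot\|$.

Let $\|x\|\le R$, and choose $u\in\mathcal U$ with $\|x-\Sigma u\|+MP(u)\le p(x)+\eps\le R+1$. Then $\|\Sigma u\|\le2R+1$ and $P(u)\le\eps$. In particular, $\|u_t\|$ does not exceed the level of $t$. Choose $v_t\in L_t$ with $\|v_t-u_t\|\le\eps_t$, taking $v_t=0$ when $u_t=0$. Then $P(v)\le4\eps\le1/2$ and $v\in\Omega$. By \eqref{est},
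\[
\dist(x,V)\le\|x-\Sigma u\|+\eps+8\eps\le p(x)+\eta .
\]

\medskip\noindent\textbf{Claim 4.} \emph{We have $K_p\subset Z$, so $p$ is an Asplund seminorm.}

Let $x^*\in K_p$. Then $x^*(\Sigma u)\le MP(u)$ for all $u\in\mathcal U$. Suppose that $\dist(x^*,Z)>d>0$. For each $a$, the restriction of $x^*$ to the annihilator of $Z_a$ in $X$ has norm $\dist(x^*,Z_a)>d$. This annihilator is closed and has finite codimension, so the dense subspace $\bigcup_bX_b$ meets it in a dense set. Fix $j\ge1$. We can thus find integers $j\le a_1\le b_1<a_2\le b_2<\cdots$ and unit vectors $w_i\in H_{(j,a_i,b_i)}$ with $x^*(w_i)>d$.

On the compact space $\mathcal F=\bigcup_{q\le j}\mathcal F_{q,j}$, let $\phi_i(F)=1$ if $F$ meets $[a_i,b_i]$, and $\phi_i(F)=0$ otherwise. These functions are continuous, and they tend to $0$ pointwise by Claim 3. Hence they tend to $0$ weakly in $C(\mathcal F)$. By Mazur's theorem, some finite convex combination satisfies $\sum_i\lambda_i\phi_i\le2^{-j}$ on $\mathcal F$. Let $u$ have the entries $\lambda_iw_i$ at the indices $(j,a_i,b_i)$, and $0$ elsewhere. Then $\mu_j(F)=\sum_i\lambda_i\phi_i(F)$ for $F\in\mathcal F$, and $\mu_j(F)\le1$ for every $F$. Therefore
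\[
d<x^*(\Sigma u)\le MP(u)\le M\Big(\frac1j+3\cdot2^{-j}\Big).
\]
This is false for large $j$. Claim 4 and the theorem are proved.
\end{proof}

\section{The main result}

We state the characterization, derive its applications, and then give its proof. Recall that coercive functions are understood to be proper, lower semicontinuous and bounded below.

\begin{theorem}\label{main}
For a separable Banach space $X$ the following assertions are equivalent.
\begin{enumerate}
\item[(i)] For every coercive $f:X\to\R\cup\{+\infty\}$ there is a Fr\'echet differentiable $g:X\to\R$ such that $f+g$ attains its minimum.
\item[(ii)] For every nonempty closed bounded $A\subset X$ there is a Fr\'echet differentiable $g:X\to\R$ whose restriction to $A$ attains its strong minimum.
\item[(iii)] Every nonempty bounded subset of $X$ has nonempty relatively $\tau$-open subsets of arbitrarily small diameter.
\item[(iv)] There is a $G_\delta$-embedding of $X$ into a Banach space with separable dual.
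\item[(v)] For every coercive $f:X\to\R\cup\{+\infty\}$, the set of $g\in\Gamma$ such that $f+g$ attains its strong minimum is residual in $\Gamma$.
\end{enumerate}
\end{theorem}

In (v) the perturbation may be taken with $\|g\|_\Gamma$ arbitrarily small. The theorem also shows that every class of differentiable perturbations containing $\Gamma$ works in the same separable spaces. This applies to the nonnegative differentiable functions satisfying the relaxed convexity inequality of \cite{MS}, whatever the constant $C\ge1$.

We say that $X$ has \emph{property (S)} if it satisfies (i)--(v).

\medskip\noindent\textbf{Application 1.}
The two classical situations are the two extreme cases of (iii). If $X^*$ is separable, then $\tau$ is the norm topology and (iii) is trivial. At the other end, $X$ has the point of continuity property exactly when the weakly open sets are already fragmenting. This holds in particular under the Radon--Nikod\'ym property.

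\begin{cor}
Spaces with separable dual and separable spaces with the point of continuity property have property (S).
\end{cor}

In the first case coercivity can be dropped. Indeed, one may first add $\eps(1+|x|^2)^{1/2}$ to $f$, where $|\cdot|$ is an equivalent Fr\'echet smooth norm. One recovers in this way the small smooth perturbations of \cite{BP,DGZ1} on these spaces.

\medskip\noindent\textbf{Application 2.}
The theorem also decides the question in spaces that belong to neither class.

\begin{cor}
\begin{enumerate}
\item[(a)] Property (S) passes to closed subspaces and to countable $\ell_s$-sums, $1\le s<\infty$.
\item[(b)] For separable $E$, the space $c_0(E)$ has (S) if and only if $E^*$ is separable.
\item[(c)] The spaces $\ell_1\oplus c_0$ and $\ell_1(c_0)$ have (S). The spaces $c_0(\ell_1)$, $C[0,1]$ and $L_1[0,1]$ do not.
\end{enumerate}
\end{cor}

\begin{proof}
(a) For subspaces use (iv). Let $X=(\sum_nE_n)_{\ell_s}$, where each $E_n$ has (S). Let $A\subset X$ be nonempty and bounded, put $R=\sup_{x\in A}\|x\|$, and let $\delta>0$. For some $N$ the weakly open set
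\[
W=\Big\{x:\sum_{n\le N}\|x(n)\|^s>R^s-\delta^s\Big\}
\]
meets $A$. Every point of $A\cap W$ has a tail beyond $N$ of norm less than $\delta$. Apply (iii) successively in $E_1,\dots,E_N$. This gives a $\tau$-open set $W'\subset W$ meeting $A$ such that each of the first $N$ coordinates varies by at most $\delta/N$ on $A\cap W'$. Then $\diam(A\cap W')\le3\delta$.

(b) If $E^*$ is separable, so is $c_0(E)^*$. Conversely, let $T:X=c_0(E)\to Y$ be as in (iv). By Lemma \ref{gd} there are a finitely supported $x_0\in B_X$ and $r>0$ such that $\|x-x_0\|\le1/2$ whenever $x\in B_X$ and $\|T(x-x_0)\|<r$. Consider a coordinate copy of $E$ outside the support of $x_0$. For a unit vector $e$ in it we have $x_0+e\in B_X$, so $\|Te\|\ge r$. Thus $E$ embeds isomorphically in $Y$, and $E^*$ is separable.

(c) Since $C[0,1]$ contains $c_0(\ell_1)$, only $L_1$ remains. Let $A$ be the set of probability densities, let $x\in A$, and let $T:L_1\to Y$ with $Y^*$ separable. Choose $\gamma>0$ such that $x$ has mass at most $1/2$ on every set of measure at most $\gamma$. Let $(z_k)$ be dense in $T^*Y^*\subset L_\infty$.

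For each $n$, partition $[0,1]$ into finitely many sets of positive measure on which $z_1,\dots,z_n$ have essential oscillation at most $1/n$. Concentrating the mass of $x$ inside each cell gives $y_n\in A$, supported on a set of measure at most $2^{-n}\gamma$, with $|z_k(y_n-x)|\le1/n$ for $k\le n$. Then $Ty_n\to Tx$ weakly. By Mazur's theorem there are convex combinations $y\in A$ of the $y_n$ with $\|T(y-x)\|$ arbitrarily small. They are supported on a set of measure at most $\gamma$, so $\|y-x\|\ge1$. By Lemma \ref{gd}, $T$ is not a $G_\delta$-embedding.
\end{proof}

\medskip\noindent\textbf{Application 3.}
We obtain two statements in which a differentiable map is replaced, or controlled, by a linear one. The second applies, for instance, to every differentiable Lipschitz function on $\ell_1$.

\begin{cor}
Let $X$ be a separable Banach space.
\begin{enumerate}
\item[(a)] Suppose that a differentiable injection of $X$ into a space with separable dual maps closed bounded sets onto $G_\delta$ sets. Then $X$ admits a linear $G_\delta$-embedding into some space with separable dual.
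\item[(b)] Suppose that $X$ has (S), and let $g:X\to\R$ be differentiable and uniformly continuous on bounded sets. There is an operator $T$ from $X$ into a space with separable dual such that $g(x_n)\to g(x)$ whenever $(x_n)$ is bounded and $\|T(x_n-x)\|\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Give the target space a Fr\'echet smooth norm. Preimages of open balls are then smooth sets, and they are fragmenting by Lemma \ref{gd}. This is the only consequence of (ii) used in the proof of (ii)$\Rightarrow$(iii) below. Hence (iv) holds.

(b) For $k\ge1$ and $y$ in a countable dense set, apply Theorem \ref{lin} to $V_{y,k}=\{(g-g(y))^2<k^{-2}\}$ and $y$, with $R=k$ and $\eta=1/k$. Let $T$ be given by Lemma \ref{fact} for the resulting seminorms. Let $(x_n)$ and $x$ be as in the statement. For large $k$ and $\|y-x\|\le1/k$ we get $\limsup_n\dist(x_n,V_{y,k})\le2/k$. Therefore
\[
\limsup_n|g(x_n)-g(x)|\le\omega(3/k)+1/k+\omega(1/k),
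\]
where $\omega$ is the modulus of continuity of $g$ on a fixed large ball. Let $k\to\infty$.
\end{proof}

\begin{rem}
Property (S) cannot be omitted in (b), and hence neither can the hypothesis of Theorem \ref{lin}. On $c_0(\ell_1)\oplus\ell_1(c_0)$ consider the bounded bilinear form $g(a,b)=\sum_k\langle a(k),b(k)\rangle$. An operator $T$ into a space with separable dual is not bounded below on any copy of $\ell_1$. Given $\eps>0$, choose a finitely supported unit vector $a_k$ in the $k$-th copy of $\ell_1$ with $\|Ta_k\|\le2^{-k}\eps$. Let $b_k$ be its sign vector in the $k$-th copy of $c_0$. The $b_k$ span $\ell_1$, so some finite sum $b=\sum\lambda_kb_k$ has $\sum|\lambda_k|=1$ and $\|Tb\|\le\eps$. With $a=\sum\operatorname{sign}(\lambda_k)a_k$ we have $\|a\|=\|b\|=1$, $\|T(a,b)\|\le2\eps$ and $g(a,b)=1$.
\end{rem}

\begin{rem}
Without separability, (i) does not imply (v). Let $E$ be Haydon's space, which has a Lipschitz differentiable bump but no equivalent Fr\'echet smooth norm (see \cite{H1,H2} and \cite[Chapter VII]{DGZ2}), and let $X=c_0(E)$. Take a Lipschitz differentiable $b:E\to[0,1]$ that vanishes near $0$ and equals $1$ outside $B_E$. Take a Lipschitz differentiable $\beta$ on $c_0$ with $\beta(0)=1$ that vanishes outside $\frac12B_{c_0}$. Then $x\mapsto\beta\big((b(x(n)))_n\big)$ is a Lipschitz differentiable bump on $X$, so (i) holds by \cite{DGZ1}.

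Suppose that some $g\in\Gamma$ attains its strong minimum on $B_X$ at $x_0$. Choose $n$ with $\|x_0(n)\|\le1/2$. On the $n$-th copy of $E$, the function $\psi(e)=g(x_0+e)+g(x_0-e)-2g(x_0)$ is even, convex and $C^1$. It vanishes at $0$, and $c=\inf\{\psi(e):\|e\|=1/2\}>0$. By the implicit function theorem, $\{\psi\le c/2\}$ is the unit ball of an equivalent Fr\'echet smooth norm on $E$, a contradiction.
\end{rem}

\begin{center}
\textbf{Proof of Theorem \ref{main}}
\end{center}

(i)$\Rightarrow$(ii). By Kadec's theorem \cite[Section II.2]{DGZ2}, $X$ has an equivalent locally uniformly rotund norm $|\cdot|$. Let $f=-|\cdot|^2$ on $A$ and $f=+\infty$ elsewhere. By (i) there is a differentiable $g$ such that $f+g$ attains its minimum at some $x_0\in A$. Let $x^*$ be a subgradient of $|\cdot|^2$ at $x_0$. For $x\in A$,
\begin{align*}
(g-x^*)(x)-(g-x^*)(x_0)&\ge|x|^2-|x_0|^2-x^*(x-x_0)\\
&\ge|x|^2+|x_0|^2-\tfrac12|x+x_0|^2,
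\end{align*}
where the second step is the subgradient inequality at $(x+x_0)/2$. The last expression is nonnegative, and by local uniform rotundity it tends to $0$ only if $x\to x_0$. So $g-x^*$ attains its strong minimum on $A$.

\medskip
(ii)$\Rightarrow$(iii). Apply (ii) to the closure of a bounded set, and take strict sublevel sets of $g$ slightly above the minimum. This shows that the smooth sets are fragmenting.

Let $A$ be nonempty and bounded, let $\delta>0$, and put $A'=\{x:\dist(x,A)<\delta\}$. There is a smooth set $V$ such that $A'\cap V$ contains a point $y$ and has diameter at most $\delta$. Choose $\eta>0$ with $\dist(y,A)<\delta-\eta$. Theorem \ref{lin} gives an Asplund seminorm $p\le\|\cdot\|$ with
\[
\dist(x,V)\le p(x-y)+\eta\qquad(x\in A).
\]
The $\tau$-open set $W=\{x:p(x-y)<\delta-\eta\}$ meets $A$, because $p\le\|\cdot\|$. Each $x\in A\cap W$ is at distance less than $\delta$ from a point of $V$, and that point belongs to $A'$. Hence $\diam(A\cap W)\le3\delta$.

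\medskip
(iii)$\Rightarrow$(iv). The sets $\{x:p(x-x_0)<r\}$, with $p$ an Asplund seminorm, form a fragmenting family. By Lemma \ref{exh}, countably many of them suffice. Let $T:X\to Y$ be given by Lemma \ref{fact} for the seminorms involved. Each of these countably many sets is open for the seminorm $\|T\cdot\|$, so it has the form $T^{-1}(O)$ with $O$ open in $Y$. Thus the sets $T^{-1}(O)$ are fragmenting. Applied to the unit ball of $\ker T$, this shows that $T$ is injective. By Lemma \ref{gd}, $T$ is a $G_\delta$-embedding.

\medskip
(iv)$\Rightarrow$(v). We use the Baire category scheme of \cite{DGZ1}. Let $G_n$ be the set of $g\in\Gamma$ such that, for some $c\in\R$, the set $\{f+g<c\}$ is nonempty and has diameter at most $1/n$. For every $g\in\Gamma$ the function $f+g$ is coercive, so Lemma \ref{pert} shows that $G_n$ is dense in $\Gamma$.

To see that $G_n$ is open, take $g\in G_n$ with its constant $c$, and choose $y$ and $\sigma>0$ with $(f+g)(y)<c-2\sigma$. If $\tilde g\in\Gamma$ is close enough to $g$, then $|\tilde g-g|<\sigma$ on the bounded set $\{f<c\}$. Since $g$ and $\tilde g$ are nonnegative, it follows that
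\[
y\in\{f+\tilde g<c-\sigma\}\subset\{f+g<c\},
\]
and so $\tilde g\in G_n$.

Thus $\bigcap_nG_n$ is residual. For $g$ in this set, every minimizing sequence of $f+g$ is Cauchy, and all such sequences have the same limit. By lower semicontinuity, $f+g$ attains its strong minimum at this limit.

\medskip
(v)$\Rightarrow$(i). Since $\Gamma$ is complete, its residual subsets are nonempty. \qed

\end{document}
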